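# Quantum metrology and the quantum empirical distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much quantum Fisher information is left when $N$ correlated probes are shuffled. The shuffled state is the quantum counterpart of a histogram, and it fixes the precision of every permutation-invariant measurement. For short-range correlated states we prove that its information per probe converges, and we compute the limit. The result covers the stationary output of every primitive quantum Markov chain, as well as broad classes of thermal, ground and quenched states in any dimension. Without a strong symmetry, no permutation-invariant measurement improves on the sample mean of a single one-body observable. For qubits, spin squeezing is then necessary as well as sufficient for beating shot noise. A strong symmetry changes the answer at leading order, by an amount controlled by string order.

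## I. Introduction

Suppose that $N$ probes with $d$ levels each are in a joint state $\rho_N(\theta)$, and that $\theta$ is to be estimated. The variance of an unbiased estimator is at least $1/F_N^{\rm(all)}$, where $F_N^{\rm(all)}$ is the quantum Fisher information (QFI) of $\rho_N$ [1]. For independent and identical probes, this bound is reached locally by measuring one observable on each probe and averaging. For correlated probes, such as the successive outputs of an open system or the spins of a lattice, the best measurement must in general know which probe is next to which.

Smiga, Radaelli, Binder and Landi [2] asked what is lost when a classical time series is replaced by its histogram, or empirical distribution (ED). They obtained a formula for its Fisher information by treating the histogram as a Gaussian vector. Keeping only the histogram is equivalent to shuffling the data, and in this form the question makes sense for quantum probes. We call

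$$\bar\rho_N=\frac1{N!}\sum_{\sigma\in S_N}\sigma\,\rho_N\,\sigma^\dagger \tag{1}$$

the *quantum empirical distribution*, and write $F_N^{\rm(emp)}$ for its QFI.

Measuring $\bar\rho_N$ is the same as making a permutation-invariant, or *collective*, measurement on $\rho_N$. This includes everything that can be done with global pulses, uniform all-to-all interactions and perfect atom counting. The simplest collective measurement is a sample mean. Writing $f$ for information per probe at large $N$, we have the quantum version of the hierarchy of Ref. [2],

$$f^{\rm(avg)}\le f^{\rm(emp)}\le f^{\rm(all)} . \tag{2}$$

Both ends of (2) are well studied. The left end is the subject of spin squeezing [3] and of the theory of time-averaged outputs [4]. The right end has been computed for the full output of quantum Markov chains [5]. For independent probes the state is already permutation invariant, and its Gaussian limit is described in Ref. [6].

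For the middle quantity, earlier work gives lower bounds. Nonlinear collective observables can improve on sample means [7]. In a state of definite parity, a collective readout can attain the full QFI [8], and Frérot and Roscilde [9] extended this to any generator that is off-diagonal with respect to a symmetry of the state. The quantum central limit theorem [10] cannot supply an upper bound, because it does not see fine-grained observables such as parity. Here we prove matching upper and lower bounds.

### A. Summary of the main results

Section II states our conditions and the classes of states that satisfy them. Section III treats the sample mean. Section IV gives the main result, Theorem 1, whose special cases are listed in Table I. Section V identifies all large-$N$ limits of collective measurements, and Sec. VI contains examples. The proofs are in the appendices.

**Table I.** Information per probe in the quantum ED. The notation is defined in Secs. II–IV.

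| Situation | Eq. | $f^{\rm(emp)}$ |
|---|---|---|
| General short-range correlated state | (8) | $4\Vert P_{\mathcal S}(\zeta\otimes\phi)\Vert^2$ |
| No strong symmetry, or a signal that respects it | (9) | $\dot{\boldsymbol m}^{\rm T}\Sigma^+\dot{\boldsymbol m}$ |
| Exact strong symmetry | (10) | $4\Vert P_{\mathcal L}\Pi\zeta\Vert^2+4\Vert(1-\Pi)\zeta\Vert^2$ |
| Qubits with parity string order $c$, transverse rotation | (11) | $\Sigma_{nn}\left[1-\frac{(1-t^2)(1-c^2)}{1-t^2c^2}\right]$ |

The proof uses Uhlmann's description of fidelity [11] and the Fock space of fluctuations [10]. It also localizes a group integral near the symmetry group of the state. That device comes from Fourier proofs of classical local limit theorems, and Capizzi and Vitale [12] used it for the entanglement asymmetry of matrix product states. The new step is to turn this localization into a constraint on the optimal collective measurement.

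## II. Short-range correlated probes

### A. General setting

The probes are labelled by $s\in\mathbb Z_n^D$, with $N=n^D$. A time series has $D=1$, and its state need not be invariant under cyclic shifts.

We describe $\rho_N$ by a differentiable purification $\Psi_N(\theta)\in\mathcal H_N$. The purifying system is inaccessible. It consists of one ancilla of fixed dimension per site, and possibly a finite-dimensional boundary system. Everything is evaluated at a fixed $\theta$. Brackets $\langle\cdot\rangle$ denote expectation in $\Psi_N$, and $\dot\Psi_N$ is the component of $\partial_\theta\Psi_N$ orthogonal to $\Psi_N$.

To treat classical and quantum histograms together, fix a closed group $K\subseteq U(d)$. Let $U_g=g^{\otimes N}$ act on the probes, and let $\mathcal M_N={\rm span}\{U_g:g\in K\}$.

- For $K=U(d)$, Schur–Weyl duality says that $\mathcal M_N$ consists of all permutation-invariant operators on the probes.
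- For the group of diagonal unitaries, $\mathcal M_N$ consists of all functions of the histogram in the standard basis.

We define

$$F_N^{\rm(emp)}=\lim_{\delta\to0}\frac{8\,[1-{\rm Fid}(\theta,\theta+\delta)]}{\delta^2}, \tag{3}$$

where ${\rm Fid}$ is the root fidelity between the restrictions of the two states to $\mathcal M_N$. This agrees with the definition through the symmetric logarithmic derivative, except where the rank changes, in which case (3) can be larger [13].

A *local operator* $a$ acts on finitely many sites, ancillas included. Write $a_s$ for its translates and $gag^\dagger$ for its conjugate by $g$ on each probe. Put

$$\omega_N(a)=\frac1N\sum_s\langle a_s\rangle,\qquad \tilde a=\frac1{\sqrt N}\sum_s\big(a_s-\langle a_s\rangle\big).$$

We assume that there are a finite-dimensional Hilbert space $E$, isometries $I_N:E\to\mathcal H_N$ and unit vectors $\phi_N\to\phi$, with $\Psi_N=I_N\phi_N$, for which the following hold.

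**(A) Normal fluctuations.** For every local $a$, $\omega_N(a)$ has a limit $\omega(a)$. There is a bilinear form $C$ such that, for all local $a_1,\dots,a_k$,

$$I_N^\dagger\,\tilde a_1\cdots\tilde a_k\,I_N\ \longrightarrow\ \Big(\sum_{\rm pairings}\ \prod_{{\rm pairs}\ i<j}C(a_i,a_j)\Big)1_E . \tag{4}$$

The right side is zero for odd $k$.

**(B) Local signal.** There are local operators $b_l$, not necessarily Hermitian, with

$$\lim_{l\to\infty}\limsup_{N\to\infty}\big\|N^{-1/2}\dot\Psi_N-\tilde b_l\Psi_N\big\|=0.$$

**(C) Symmetries act on the edge.** Let

$$G=\{g\in K:\ \omega(g^\dagger ag)=\omega(a)\text{ for all local }a\}.$$

There are characters $\chi_N$ of $G$ and a continuous unitary representation $V$ of $G$ on $E$, with cyclic vector $\phi$, such that $U_gI_N=\chi_N(g)I_NV_g$ for $g\in G$.

We call $G$ the *strong symmetry group*, since it acts on the probes alone and yet preserves the local state of the purification. If $G$ contains only scalars, (C) is automatic with $E=\mathbb C$.

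The case $E=\mathbb C$ means that the symmetry is exact, $U_g\rho_N\propto\rho_N$. A larger $E$ is needed for a segment of an infinite chain, because the symmetry disturbs its two ends. The string order parameter is then $\lim|\langle U_g\rangle|=|\langle\phi,V_g\phi\rangle|$.

### B. Stationary processes and lattice states

A quantum Markov chain has a finite-dimensional memory and Kraus operators $M_i(\theta)$, where $i$ labels a basis of one probe and its ancilla. It is *primitive* if $\mathcal T(B)=\sum_iM_iBM_i^\dagger$ satisfies $\mathcal T^k(B)\to{\rm tr}(B)\varrho$ with $\varrho>0$. Its stationary output is purified by

$$\Psi_N=\sum_{i_1,\dots,i_N}|i_1\dots i_N\rangle\otimes M_{i_N}\cdots M_{i_1}\varrho^{1/2}. \tag{5}$$

The boundary system is the space of matrices on the memory, with the Hilbert–Schmidt inner product.

Below, $H(\theta)$ is a translation-invariant, finite-range Hamiltonian whose local term is $C^1$ in $\theta$.

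**Proposition 1.** *Conditions (A)–(C) hold in each of the following cases.*

1. *The stationary output of a primitive quantum Markov chain with $C^1$ Kraus operators.*
2. *Gibbs states $e^{-H(\theta)}/Z$ of the probes, provided local expectations converge and*
$$|\langle ab\rangle-\langle a\rangle\langle b\rangle|\le C_0|X||Y|\|a\|\|b\|e^{-\kappa\,{\rm dist}(X,Y)}$$
*for probe operators supported on $X$ and $Y$, uniformly in $N$.*
3. *Unique, uniformly gapped ground states of $H(\theta)$ whose local expectations converge, and states $e^{-i\tau H(\theta)}\psi^{\otimes N}$ with fixed $\tau$. Here we assume that, for $g\in G$, $U_g$ commutes with $H$ and, in the second case, $\psi$ is an eigenvector of $g$.*
4. *Any of these states followed by single-probe depolarizing noise of fixed strength $p>0$. The symmetry assumption in case 3 is then unnecessary.*

*In cases 2 and 4, $G$ contains only scalars. In every case one may instead hold the state fixed and encode $\theta$ by $e^{-i\theta\sum_sh_s}$, at $\theta=0$, with $h$ a local Hermitian probe operator.*

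The provisos in case 2 hold above a threshold temperature in every dimension [14, Theorem 2 and Corollary 2]. The proposition is proved in Appendix E.

## III. Fisher information of the sample mean

Let $\mathfrak h$ be the Hilbert space obtained from the local operators with inner product $\langle[a],[b]\rangle=C(a^\dagger,b)$. By (B), the vectors $[b_l]$ converge to a vector $\zeta\in\mathfrak h$, which we call the *signal*. For a unitary encoding, $\zeta=-i[h]$.

Let $\mathfrak k$ be the real space of Hermitian generators of $K$, and put $\mathcal L=\{[x]:x\in\mathfrak k\}$. Throughout, $P_{\mathcal W}$ denotes the projection onto a real subspace $\mathcal W$ with respect to ${\rm Re}\langle\cdot,\cdot\rangle$.

The sample mean $N^{-1}\sum_sx_s$ has slope tending to $2\,{\rm Re}\langle[x],\zeta\rangle$. Its variance, multiplied by $N$, tends to $\|[x]\|^2$. The best limiting signal-to-noise ratio per probe is therefore

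$$f^{\rm(avg)}=4\|P_{\mathcal L}\zeta\|^2=\dot{\boldsymbol m}^{\rm T}\Sigma^+\dot{\boldsymbol m}. \tag{6}$$

Here $x_j$ is a basis of $\mathfrak k$, $\dot m_j=\lim\partial_\theta\omega_N(x_j)$, $\Sigma_{jk}={\rm Re}\,C(x_j,x_k)$, and $\Sigma^+$ is the pseudo-inverse.

## IV. Fisher information of the empirical distribution

### A. General state

The group $G$ acts unitarily on $\mathfrak h$ by $\pi_g[a]=[gag^\dagger]$, as shown in Appendix A. This action preserves $\mathcal L$. Using normalized Haar measure, define a linear map $R:\mathfrak h\otimes E\to\mathfrak h\otimes{\rm End}(E)$ and a closed real subspace $\mathcal S\subseteq\mathfrak h\otimes E$ by

$$R(z\otimes e)=\int_G\pi_gz\otimes V_g|e\rangle\langle\phi|V_g^\dagger\,dg,\qquad \mathcal S=R^{-1}\big(\mathcal L\otimes_{\mathbb R}{\rm Herm}(E)\big). \tag{7}$$

**Theorem 1.** *Under (A)–(C), $F_N^{\rm(emp)}/N$ converges to*

$$f^{\rm(emp)}=4\,\|P_{\mathcal S}(\zeta\otimes\phi)\|^2 . \tag{8}$$

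The proof is in Appendix B. It also shows where the information is found. One part is carried by sums of one-body fluctuations multiplied by symmetry operators $U_g$, $g\in G$. The rest is carried by symmetry sectors that are empty at $\theta$ and become populated when $\theta$ changes. No other collective observable contributes at order $N$.

### B. Absence of symmetry and exact symmetry

Let $\Pi=\int_G\pi_g\,dg$ be the projection onto invariant vectors.

**Corollary 1.** *If $\Pi\zeta=\zeta$, and in particular if $G$ contains only scalars, then*

$$f^{\rm(emp)}=f^{\rm(avg)}=\dot{\boldsymbol m}^{\rm T}\Sigma^+\dot{\boldsymbol m}. \tag{9}$$

*If $E=\mathbb C$, then*

$$f^{\rm(emp)}=4\|P_{\mathcal L}\Pi\zeta\|^2+4\|(1-\Pi)\zeta\|^2 . \tag{10}$$

*Proof.* For $v\in\mathcal S$, the vector $k={\rm tr}_ER(v)=(\Pi\otimes\langle\phi|)v$ lies in $\mathcal L$ and has norm at most $\|v\|$. If $\Pi\zeta=\zeta$, then

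$${\rm Re}\langle\zeta\otimes\phi,v\rangle={\rm Re}\langle\zeta,k\rangle\le\|P_{\mathcal L}\zeta\|\,\|v\|.$$

Since also $\mathcal L\otimes\phi\subseteq\mathcal S$, we obtain (9). If $E=\mathbb C$, then $R=\Pi$, so $\mathcal S=\Pi\mathcal L\oplus(1-\Pi)\mathfrak h$. As $P_{\mathcal L}$ commutes with $\Pi$, this gives (10). ∎

In the situation of (9), the distinction mentioned after (3) is immaterial: the logarithmic-derivative QFI lies between (3) and the signal-to-noise ratio of any sample mean.

The second term in (10) is the mechanism of Ref. [9]. The theorem supplies its converse for short-range correlated states. Strong symmetry is the only way for a collective measurement to beat the sample mean.

### C. Parity symmetry with an edge

Consider qubits with $K=U(2)$, and suppose that $G$ is generated by the scalars and $\sigma^x$. Encode $\theta$ by the rotation $e^{-i\theta J_{\boldsymbol n}}$, where $J_{\boldsymbol n}=\frac12\sum_s\boldsymbol n\cdot\boldsymbol\sigma_s$ and the unit vector $\boldsymbol n$ lies in the $yz$ plane.

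Let $\Sigma_\perp$ be the covariance matrix of $(\sigma^y,\sigma^z)$, and put

$$\Sigma_{nn}=\boldsymbol n^{\rm T}\Sigma_\perp\boldsymbol n,\qquad t^2=\frac{\omega(\sigma^x)^2}{\det\Sigma_\perp},\qquad c=\lim_N\big|\langle(\sigma^x)^{\otimes N}\rangle\big| .$$

**Corollary 2.** *In this setting $f^{\rm(avg)}=t^2\Sigma_{nn}$, while*

$$f^{\rm(emp)}=\Sigma_{nn}\left[1-\frac{(1-t^2)(1-c^2)}{1-t^2c^2}\right]. \tag{11}$$

*The bracket is read as $1$ when $c=1$.*

The proof is in Appendix C. As $c$ grows from $0$ to $1$, the information rises from the sample-mean value to $4\,{\rm Var}(J_{\boldsymbol n})/N$. An extensive amount of information thus depends on what happens at the two ends of the sample.

## V. Limits of arbitrary collective measurements

The same method applies beyond the Fisher information. Let $\mathcal F={\rm Fock}(\mathfrak h)\otimes E$, where the bosonic Fock space has vacuum $\Omega$. Let $\Phi(z)$ be the sum of the creation and annihilation operators of $z$. Let $\Gamma_g$ be the second quantization of $\pi_g$, tensored with $V_g$. Define $\mathcal M$ as the von Neumann algebra generated by

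$$U(k,g)=e^{i\Phi(k)}\Gamma_g,\qquad k\in\mathcal L,\quad g\in G .$$

For each local Hermitian $h$, put $\Psi_{N,h}=e^{-i\tilde h}\Psi_N$ and $\Psi_h=e^{-i\Phi([h])}\Omega\otimes\phi$. Letting $h$ vary describes any number of unitarily encoded parameters on the scale $N^{-1/2}$.

**Theorem 2.** *Assume (A) and (C), and fix a finite set of outcomes. Every sequence of measurements with effects in $\mathcal M_N$ has a subsequence whose outcome probabilities in $\Psi_{N,h}$ converge, for all $h$, to those of one measurement in $\mathcal M$ applied to $\Psi_h$. Conversely, every measurement in $\mathcal M$ is such a limit.*

The proof is in Appendix D. When $G$ contains only scalars, $\mathcal M$ is generated by finitely many one-body fluctuation modes, and $\Psi_h$ restricts to a displaced Gaussian state. The usual bosonic approximation then accounts for every collective measurement.

## VI. Examples

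### A. Classical time series

Consider a finite hidden Markov chain that jumps from $y$ to $y'$ and emits $x$ with probability $P_\theta(x,y'|y)$. Assume that the hidden chain is irreducible and aperiodic, and that $P_\theta$ is $C^1$ with support independent of $\theta$. Take

$$M_{(x,y',y)}=\sqrt{P_\theta(x,y'|y)}\,|y'\rangle\langle y|,$$

with $x$ held by the probe, and let $K$ be the diagonal group.

The signal is the class of the diagonal operator $\frac12\partial_\theta\log P_\theta$, so it is invariant. Equation (9) gives

$$F_N^{\rm(emp)}=N\,(\partial_\theta\boldsymbol p)^{\rm T}\Sigma^+(\partial_\theta\boldsymbol p)+o(N),$$

where $\boldsymbol p$ is the one-symbol distribution. This is the formula of Ref. [2], now for the exact law of the histogram. Histograms of words of length $L$ are covered by enlarging the hidden state.

### B. Spin squeezing

Take qubits without strong symmetry, with limiting Bloch vector $\boldsymbol m$ and Pauli covariance matrix $\Sigma$. A rotation about $\boldsymbol n$ has $\dot{\boldsymbol m}=\boldsymbol n\times\boldsymbol m$. The QFI is a quadratic form in $\boldsymbol n$, so the convergence in Theorem 1 is uniform over axes. Hence

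$$\lim_N\max_{\boldsymbol n}\frac{F_N^{\rm(emp)}}N=\max_{\boldsymbol e\ne0}\frac{|\boldsymbol e\times\boldsymbol m|^2}{\boldsymbol e^{\rm T}\Sigma\boldsymbol e}=\frac1{\xi^2},$$

where $\xi^2$ is the optimized squeezing parameter of Sørensen et al. [3].

A collective readout therefore beats the shot-noise value $f=1$ if and only if $\xi^2<1$. By Proposition 1, this holds for thermal states with decaying correlations, and for all the listed states after arbitrarily weak depolarizing noise.

### C. A quenched Ising chain

Let $\Psi=W|+\rangle^{\otimes N}$ with $W=\exp(-\frac{i\pi}8\sum_s\sigma^z_s\sigma^z_{s+1})$, and rotate about $y$. Then $\omega(\sigma^x)=1/2$ and

$$W^\dagger\sigma^y_sW=\tfrac12\sigma^y_s(1-\sigma^z_{s-1}\sigma^z_{s+1})+\tfrac12\sigma^x_s(\sigma^z_{s-1}+\sigma^z_{s+1}).$$

In terms of the orthonormal vectors $e_1=[\sigma^z]$ and $e_3=[\sigma^z\otimes\sigma^z\otimes\sigma^z]$,

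$$[\sigma^y]=(1-\tfrac i2)e_1+\tfrac i2e_3,\qquad \Sigma_\perp=\begin{pmatrix}3/2&1\\1&1\end{pmatrix},\qquad t^2=\tfrac12 .$$

A symmetry must preserve both the Bloch vector and $\Sigma_\perp$, so $G$ is generated by the scalars and $\sigma^x$.

A segment of the infinite chain is the output of the primitive chain $M_z=2^{-1/2}\sum_{z'}e^{-i\pi zz'/8}|z'\rangle\langle z|$, with $z,z'=\pm1$. Its parity reverses the two boundary bonds, which gives $c=\cos^2(\pi/4)=1/2$. We obtain three different answers:

| Sample | Eq. | $f^{\rm(emp)}$ |
|---|---|---|
| Closed ring | (10) | $3/2$ |
| Segment of the infinite chain | (11) | $6/7$ |
| Either one, depolarized, with $p\to0$ after $N\to\infty$ | (9) | $3/4$ |

The three samples have the same local state in the limit. They also share the value $f^{\rm(all)}=3/2$. Indeed, conjugating $\sigma^z$, $\sigma^y$ and $\sigma^z\otimes\sigma^z\otimes\sigma^z$ by $W$ gives Hermitian operators with classes $e_1$, $-ie_1$ and $e_3$. Their real span contains $\zeta$, so a three-site observable attains the upper bound $4\|\zeta\|^2=3/2$. Only on the ring does a collective readout of this rotation beat shot noise.

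### D. Spin-lattice thermometry

For the inverse temperature of a Gibbs state of $H=\sum_sh_s$, we have $\zeta=-[h]/2$ and $f^{\rm(all)}=\|[h]\|^2$. Under the provisos of Proposition 1, the fraction retained is

$$\frac{f^{\rm(emp)}}{f^{\rm(all)}}=\frac{\|P_{\mathcal L}[h]\|^2}{\|[h]\|^2}.$$

This is the fraction of the energy variance explained by one-body sums. For a spin-$\frac12$ Heisenberg magnet in zero field, the one-site state does not depend on temperature. Every collective thermometer then has information $o(N)$.

## VII. Conclusions

We have computed the information that survives the loss of spatial or temporal labels in a short-range correlated quantum system. Without strong symmetry, it is fixed by one-body responses and two-point correlations, and a sample mean extracts all of it. With strong symmetry there is an additional contribution, which depends on the boundary and is removed by any fixed amount of depolarizing noise.

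The results concern the leading order in $N$, at fixed local dimension and noise strength. They do not cover critical or long-range ordered states, where (A) fails and the QFI can grow faster than $N$.

## Appendix A: Limits of group averages

Call a sequence $\eta_N\in\mathcal H_N$ *polynomial* if it is a fixed finite sum of terms $\tilde a_1\cdots\tilde a_kI_Ne_N$, with Hermitian local $a_i$ and $e_N\to e$. Its limit $\eta\in\mathcal F$ is the corresponding sum of vectors $\Phi([a_1])\cdots\Phi([a_k])\Omega\otimes e$. These limits are dense in $\mathcal F$. By (4), inner products of polynomial sequences converge to those of their limits.

A bounded sequence $v_N$ converges *weakly* to $v\in\mathcal F$ if $\langle\eta_N,v_N\rangle\to\langle\eta,v\rangle$ for all polynomial $\eta_N$. It converges *strongly* if also $\|v_N\|\to\|v\|$. Polynomial approximation and diagonal arguments give the usual facts:

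- A bounded sequence has a weakly convergent subsequence, along which $\|v\|\le\liminf\|v_N\|$.
- Every $v\in\mathcal F$ is a strong limit.
- The inner product of a weakly convergent sequence with a strongly convergent one converges.

Condition (B) says that $N^{-1/2}\dot\Psi_N\to\zeta\otimes\phi$ strongly.

For any $g\in K$,

$$U_g^\dagger\tilde aU_g=\widetilde{g^\dagger ag}+\delta_N(g,a),\qquad \delta_N(g,a)=\sqrt N\,[\omega_N(g^\dagger ag)-\omega_N(a)]. \tag{A1}$$

Taking expectations gives $\delta_N(g,a)=\langle U_g\Psi_N,\tilde aU_g\Psi_N\rangle$. By (C) and the case $k=1$ of (4),

$$\delta_N(g,a)\to0\quad\text{uniformly for }g\in G. \tag{A2}$$

The case $k=2$ now shows that $C$ is $G$-invariant, so $\pi$ is unitary. For $g\in G$, write $\hat U_g=\overline{\chi_N(g)}\,U_g$.

**Lemma 1.** *Let $a$ be local and Hermitian, and let $g\in G$. If $v_N\to v$ strongly, then $e^{i\tilde a}v_N\to e^{i\Phi([a])}v$ and $\hat U_gv_N\to\Gamma_gv$ strongly. The same holds for weak convergence.*

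*Proof.* For polynomial $\eta_N$, the claim about $\hat U_g$ follows from (A1), (A2) and (C). For the exponential, the Taylor remainder of order $l$ has norm at most $\|\tilde a^l\eta_N\|/l!$. As $N\to\infty$ this tends to $\|\Phi([a])^l\eta\|/l!$, which vanishes as $l\to\infty$ because $\eta$ has finitely many particles. Density extends both claims to strongly convergent sequences. Applying them to the adjoints gives the weak version. ∎

**Lemma 2.** *For polynomial $\eta_N,\eta_N'$ and every integer $q\ge0$, there is $C_q$ such that, for all large $N$ and all $g\in K$,*

$$|\langle\eta_N,U_g\eta_N'\rangle|\le C_q\big(1+\sqrt N\,{\rm dist}(g,G)\big)^{-q}. \tag{A3}$$

*Proof.* The stabilizers of the restrictions of $\omega$ to growing boxes decrease to $G$. A decreasing chain of compact Lie groups is eventually constant, so one box has stabilizer exactly $G$. Let $b_j$ be a Hermitian basis of the operators on this box.

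The orbit map $\mu(g)=(\omega(g^\dagger b_jg))_j$ is a smooth embedding of the compact manifold $K/G$. Hence $|\mu(g)-\mu(1)|\ge2\gamma\,{\rm dist}(g,G)$ for some $\gamma>0$.

Replace $\omega$ by the $G$-average of $\omega_N$. The resulting maps on $K/G$ converge to $\mu$ in $C^1$, so for large $N$ they obey the same bound with $\gamma$ in place of $2\gamma$. By (A2), averaging changes $\omega_N$ on the box by $o(N^{-1/2})$. Thus there is $\gamma'>0$ such that, for each $g$, some $b=b_j$ has

$$|\delta|\ge\gamma'\sqrt N\,{\rm dist}(g,G)-1,\qquad\delta=\delta_N(g,b).$$

With $b'=g^\dagger bg$, Eq. (A1) reads $\delta U_g=\tilde bU_g-U_g\tilde b'$. Iterating,

$$\delta^qU_g=\sum_{l=0}^q\binom ql\,\tilde b^{\,l}\,U_g\,(-\tilde b')^{q-l}.$$

The operators $b,b'$ stay in a bounded subset of a finite-dimensional space. So (4) bounds $\|\tilde b^{\,l}\eta_N\|$ and $\|(\tilde b')^{q-l}\eta_N'\|$ uniformly. Together with the trivial bound, this proves (A3). ∎

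Write $\mathfrak k=\mathfrak g\oplus\mathfrak p$, where $\mathfrak g$ consists of the Hermitian generators of $G$, and let $r=\dim\mathfrak p$. Differentiating (C) shows that $[x]=0$ for $x\in\mathfrak g$.

For $x\in\mathfrak p$, apply Lemmas 1 and 2 to $g=e^{ix/\sqrt N}$. This gives $e^{-\|[x]\|^2/2}\le{\rm const}/(1+\|x\|)$, so $[x]\neq0$ when $x\ne0$. Therefore $x\mapsto[x]$ is an isomorphism from $\mathfrak p$ to $\mathcal L$.

Define

$$B_N(\psi_1,\psi_2,\psi_3,\psi_4)=N^{r/2}\int_K\langle\psi_1,U_g\psi_2\rangle\langle U_g\psi_3,\psi_4\rangle\,dg,$$

$$B(\psi_1,\psi_2,\psi_3,\psi_4)=\int_{\mathcal L}\int_G\langle\psi_1,U(k,g)\psi_2\rangle\langle U(k,g)\psi_3,\psi_4\rangle\,dg\,dk .$$

**Lemma 3.** *Lebesgue measure $dk$ can be normalized so that the following holds. Suppose one of the pairs $(\psi_1,\psi_2)$, $(\psi_3,\psi_4)$ consists of polynomial sequences, and the other of one strongly and one weakly convergent sequence. Then $B_N$ converges to $B$ evaluated on the limits.*

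*Proof.* By (A3), the complement of any neighbourhood of $G$ contributes $o(1)$. Near $G$, use coordinates $e^{iy}g$ with $y\in\mathfrak p$ and $g\in G$. Haar measure is $j(y)\,dy\,dg$ with $j$ continuous and $j(0)>0$, and the distance to $G$ is comparable to $\|y\|$.

Put $y=x/\sqrt N$. The group element then acts as $e^{i\tilde x}\hat U_g$, up to a phase that cancels in the integrand. Lemma 1 gives pointwise convergence, and (A3) with $q>r$ gives an integrable majorant. ∎

## Appendix B: Proof of Theorem 1

Uhlmann's theorem [11], applied to each block of $\mathcal M_N$, gives

$$2(1-{\rm Fid})=\min_{U'}\|\Psi_N(\theta+\delta)-U'\Psi_N(\theta)\|^2,$$

where $U'$ runs over the unitaries commuting with $\mathcal M_N$. The orbit of $\Psi_N$ is a compact manifold. Its tangent space is $\{iH'\Psi_N\}$, with $H'$ Hermitian and commuting with every $U_g$. Its real normal space is

$$\mathcal S_N=\{v:\ \langle v,H'\Psi_N\rangle\in\mathbb R\text{ for all such }H'\}.$$

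To first order, distance to the orbit is the length of the normal component. Consequently

$$F_N^{\rm(emp)}=4\|P_{\mathcal S_N}\dot\Psi_N\|^2. \tag{B1}$$

### 1. Upper bound

We first prove the following claim: *if $v_N\in\mathcal S_N$ converges weakly to $v$, then the one-particle component $v^{(1)}$ lies in $\mathcal S$.*

For polynomial $\eta_N$, take $H'=\int_KU_g^\dagger|\eta_N\rangle\langle\eta_N|U_g\,dg$. The definition of $\mathcal S_N$ says that $B_N(\eta_N,\Psi_N,v_N,\eta_N)$ is real. By Lemma 3,

$$B(\eta,\Omega\otimes\phi,v,\eta)\in\mathbb R . \tag{B2}$$

Let $\hat n$ be the number operator. Since $e^{i\Phi(k)}\Omega$ is a coherent state,

$$|\langle\eta,U(k,g)\,\Omega\otimes\phi\rangle|\le e^{-3\|k\|^2/8}\,\|2^{\hat n}\eta\| .$$

So the left side of (B2) is continuous in the norm $\|2^{\hat n}\eta\|$. Write $\varepsilon(z)=\sum_lz^{\otimes l}/\sqrt{l!}$. Each vector $\eta=e^{-\|z\|^2/2}\varepsilon(z)\otimes e$ is a limit of polynomial vectors in this norm: truncate the particle number, then approximate in each remaining sector. Hence (B2) holds for these $\eta$ as well.

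Fix $e\in E$ and define the Fock vector

$$\psi=\int_G\langle V_g\phi,e\rangle\,(1\otimes\langle e|)\,\Gamma_gv\,dg .$$

By (7), its one-particle component is $\psi^{(1)}=\langle e|R(v^{(1)})|e\rangle\in\mathfrak h$. The operator $e^{i\Phi(k)}$ displaces coherent states by $ik$, so (B2) becomes

$$\int_{\mathcal L}e^{-\|z-ik\|^2}\,\langle\psi,\varepsilon(z-ik)\rangle\,dk\in\mathbb R\qquad\text{for all }z\in\mathfrak h. \tag{B3}$$

Let $y$ be real-orthogonal to $\mathcal L$, and let $Z$ be the complex span of $y$ and $\mathcal L$. Multiply (B3) by the real number ${\rm Re}\langle iy,z\rangle$, which equals ${\rm Re}\langle iy,z-ik\rangle$. Integrate over $z$ in the real orthogonal complement of $i\mathcal L$ in $Z$. The result is

$$\int_Ze^{-\|w\|^2}\,{\rm Re}\langle iy,w\rangle\,\langle\psi,\varepsilon(w)\rangle\,dw\in\mathbb R .$$

The integral converges absolutely, because $\|\varepsilon(w)\|=e^{\|w\|^2/2}$. Averaging over the phase of $w$ leaves only the linear term $\langle\psi^{(1)},w\rangle$ of the last factor. The integral is therefore a positive multiple of $\langle\psi^{(1)},iy\rangle$.

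It follows that ${\rm Re}\langle\psi^{(1)},y\rangle=0$ for every such $y$. Thus $\langle e|R(v^{(1)})|e\rangle\in\mathcal L$ for every $e$. Rank-one projectors span ${\rm Herm}(E)$ over $\mathbb R$, so $R(v^{(1)})\in\mathcal L\otimes_{\mathbb R}{\rm Herm}(E)$. This proves the claim.

Now take the bounded sequence $v_N=N^{-1/2}P_{\mathcal S_N}\dot\Psi_N$. Pass to a subsequence along which $\|v_N\|$ tends to its upper limit $\lambda$ and $v_N\to v$ weakly. Then

$$\lambda^2=\lim{\rm Re}\langle v_N,N^{-1/2}\dot\Psi_N\rangle={\rm Re}\langle v^{(1)},\zeta\otimes\phi\rangle\le\lambda\,\|P_{\mathcal S}(\zeta\otimes\phi)\| .$$

With (B1), this is the upper bound in (8).

### 2. Lower bound

It suffices to show that every $v\in\mathcal S$ is a strong limit of vectors $v_N\in\mathcal S_N$. The inequality $\|P_{\mathcal S_N}\dot\Psi_N\|\,\|v_N\|\ge{\rm Re}\langle v_N,\dot\Psi_N\rangle$, with $v=P_{\mathcal S}(\zeta\otimes\phi)$, then gives the lower bound.

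The operator $T=\int_GV_g|\phi\rangle\langle\phi|V_g^\dagger\,dg$ commutes with $V$. It is invertible because $\phi$ is cyclic. Write

$$R(v)=\sum_j[x_j]\otimes A_j,\qquad x_j\in\mathfrak k,\quad A_j=A_j^\dagger .$$

By (7), this tensor is invariant under $\pi_g\otimes{\rm Ad}V_g$.

By cyclicity, there are finite linear combinations $Y_j$ of the $\Gamma_g$ with $Y_j(\Omega\otimes\phi)=\Omega\otimes A_jT^{-1}\phi$. Set

$$w=\sum_j\Phi([x_j])Y_j\,(\Omega\otimes\phi),\qquad w'=\sum_jY_j^\dagger\Phi([x_j])\,(\Omega\otimes\phi).$$

Both are one-particle vectors. Using invariance of Haar measure in the second line,

$$R(w)=\sum_j\int_G\pi_g[x_j]\otimes V_gA_jT^{-1}|\phi\rangle\langle\phi|V_g^\dagger\,dg=R(v)T^{-1}T=R(v),$$

$$R(w')=\sum_j\int_G\pi_g[x_j]\otimes V_g|\phi\rangle\langle\phi|T^{-1}A_jV_g^\dagger\,dg=TT^{-1}R(v)=R(v).$$

Let $Y_{j,N}$ be $Y_j$ with each $\Gamma_g$ replaced by $\hat U_g$. The operator

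$$X_N=\tfrac12\sum_j\big(\tilde x_jY_{j,N}+Y_{j,N}^\dagger\tilde x_j\big)$$

is Hermitian and lies in $\mathcal M_N$. It commutes with every $H'$, so $X_N\Psi_N\in\mathcal S_N$. By Lemma 1, $X_N\Psi_N\to(w+w')/2$ strongly.

It remains to approximate $u=v-(w+w')/2$, which satisfies $R(u)=0$. Choose $u_N\to u$ strongly. Define $T_N$ like $T$, with $\phi_N$ in place of $\phi$. Then $T_N\to T$. For large $N$, put

$$R_N(u_N)=\int_G\hat U_g|u_N\rangle\langle\phi_N|V_g^\dagger\,dg,\qquad u_N'=u_N-R_N(u_N)T_N^{-1}\phi_N .$$

The map $R_N(u_N):E\to\mathcal H_N$ intertwines $V$ and $\hat U$, which gives $R_N(u_N')=0$. The $G$-average of $|u_N'\rangle\langle\Psi_N|$ is $R_N(u_N')I_N^\dagger$, and so it vanishes. Hence $\langle u_N',H'\Psi_N\rangle=0$ for all $H'$, and $u_N'\in\mathcal S_N$.

Finally, the squared Hilbert–Schmidt norm of $R_N(u_N)$ is a double integral over $G$. By Lemma 1 and dominated convergence, it tends to that of $R(u)=0$. Thus $u_N'\to u$ strongly, and $v_N=X_N\Psi_N+u_N'$ is the required sequence. ∎

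## Appendix C: Proof of Eq. (11)

Write $(\cdot,\cdot)={\rm Re}\langle\cdot,\cdot\rangle$. The odd part $\mathcal L_-$ of $\mathcal L$ is spanned by $[\sigma^y]$ and $[\sigma^z]$. These are linearly independent over $\mathbb R$ by Appendix A. We have $\zeta=-ik_0$ with $k_0\in\mathcal L_-$ and $4\|k_0\|^2=\Sigma_{nn}$.

The operator $Qk=P_{\mathcal L}(ik)$ is antisymmetric on the plane $\mathcal L_-$. Since ${\rm Im}\,C(\sigma^y,\sigma^z)=\omega(\sigma^x)$, it satisfies $Q^2=-t^2$. This gives $f^{\rm(avg)}=t^2\Sigma_{nn}$.

If $c=1$, cyclicity gives $E=\mathbb C$, and (10) applies. Otherwise $\phi=\sqrt{w_+}\,e_++\sqrt{w_-}\,e_-$, where $V_{\sigma^x}e_\pm=\pm e_\pm$ and $w_\pm>0$. Changing the sign of $V_{\sigma^x}$ if necessary, we have $w_+-w_-=c$.

The space $\mathcal S$ splits according to parity in $\mathfrak h$, and only the odd part matters. For odd vectors $v_\pm$,

$$R(v_+\otimes e_++v_-\otimes e_-)=\sqrt{w_-}\,v_+\otimes|e_+\rangle\langle e_-|+\sqrt{w_+}\,v_-\otimes|e_-\rangle\langle e_+| .$$

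This lies in $\mathcal L\otimes_{\mathbb R}{\rm Herm}(E)$ exactly when $v_\pm=\sqrt{w_\pm}\,(k\pm ik')$ with $k,k'\in\mathcal L_-$. Using $\|P_{\mathcal S}u\|^2=\max_{v\in\mathcal S}[2(v,u)-\|v\|^2]$ with $u=ik_0\otimes\phi$,

$$\tfrac14f^{\rm(emp)}=\max_{k,k'}\big[2(k,Qk_0)+2c(k',k_0)-\|k\|^2-\|k'\|^2-2c(k,Qk')\big].$$

The best $k$ is $Q(k_0-ck')$. This leaves

$$t^2\|k_0\|^2+2c(1-t^2)(k',k_0)-(1-c^2t^2)\|k'\|^2 .$$

Its maximum is $\|k_0\|^2\,[t^2+c^2(1-t^2)^2/(1-c^2t^2)]$, which rearranges to (11). ∎

## Appendix D: Proof of Theorem 2

Let $X_N\in\mathcal M_N$ be bounded. Along a subsequence, its matrix elements between polynomial sequences converge to those of a bounded operator $X$ on $\mathcal F$. The same then holds between strongly convergent sequences, including $\Psi_{N,h}\to\Psi_h$. Positivity and normalization of effects pass to the limit. It remains to show that $X\in\mathcal M$.

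The operator $X_N$ commutes with every average $\int_KU_g|\eta_{2,N}\rangle\langle\eta_{3,N}|U_g^\dagger\,dg$. Lemma 3 therefore gives, for polynomial vectors,

$$B(X^\dagger\eta_1,\eta_2,\eta_3,\eta_4)=B(\eta_1,\eta_2,\eta_3,X\eta_4). \tag{D1}$$

The operators $U(k,g)$ form a projective representation of the unimodular group $\mathcal L\rtimes G$. By (A3), their matrix elements between polynomial vectors are integrable. For polynomial $\eta$, the Schur test gives

$$\Big\|\int f\,U\eta\Big\|^2\le\|f\|_2^2\int|\langle\eta,U\eta\rangle| .$$

By duality and inversion, both $\langle\psi,U\eta\rangle$ and $\langle\eta,U\psi\rangle$ have $L^2$ norm at most $C_\eta\|\psi\|$. Hence (D1) remains valid when one of $\eta_1,\eta_2$ is an arbitrary vector.

Let $Y$ commute with $\mathcal M$. The right side of (D1) takes the same value on the pairs $(\eta_1,Y\eta_2)$ and $(Y^\dagger\eta_1,\eta_2)$. Comparing left sides gives

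$$B(\psi,\eta_2,\eta_3,\eta_4)=0,\qquad \psi=[X^\dagger,Y^\dagger]\eta_1.$$

Take $\eta_3=\eta_2$ and let $\eta_4\to\psi$. Then $\int|\langle\psi,U\eta_2\rangle|^2=0$, so $\langle\psi,\eta_2\rangle=0$ by continuity. Thus $[X,Y]=0$, and $X\in\mathcal M$ by the bicommutant theorem.

For the converse, write $X_N\to X$ if $X_N$ is bounded and $X_Nv_N\to Xv$ strongly whenever $v_N\to v$ strongly. This relation is preserved by sums, products and continuous functions of Hermitian operators.

By Lemma 1, each Hermitian $X$ in the span of the $U(k,g)$ is such a limit of Hermitian $X_N\in\mathcal M_N$. By truncation we may take $\|X_N\|\le\|X\|$. Kaplansky's density theorem and a diagonal argument extend this to every Hermitian $X\in\mathcal M$.

Given effects $X_j\in\mathcal M$, choose positive $X_{j,N}\to X_j$, and let $S_N=\sum_jX_{j,N}\to1$. Conjugate each $X_{j,N}$ by $\max(S_N,1)^{-1/2}$, and add the deficit $1-\min(S_N,1)$ to one outcome. This gives measurements with the required limit. ∎

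## Appendix E: Proof of Proposition 1

### 1. Consequences of clustering

Suppose that, uniformly in $N$ and for operators that may act on the purifying system,

$$|\langle ab\rangle-\langle a\rangle\langle b\rangle|\le C_0^{|X|+|Y|}\|a\|\|b\|\,e^{-\kappa\,{\rm dist}(X,Y)}. \tag{E1}$$

Suppose also that $\langle a_s\rangle\to\omega(a)$ uniformly in $s$, outside a set of bounded size.

Consider the cumulant of $k$ translated local operators, with their order kept inside each moment. If their positions have diameter $\Delta$, they split into two groups at distance at least $\Delta/k-O(1)$. By (E1), all moments factorize across this split up to an error $O(e^{-\kappa\Delta/k})$. A cumulant vanishes under exact factorization, so it obeys the same bound.

Summing over positions, the cumulant of $\tilde a_1,\dots,\tilde a_k$ is $O(N^{1-k/2})$. For $k=2$ it converges by dominated convergence. This proves (4) with $E=\mathbb C$.

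Similarly, a cumulant of boundary operators with $k\ge1$ fluctuation operators is $O(N^{-k/2})$. Boundary operators therefore factor out of all limiting moments.

If $a$ is supported in a box of side $\ell$, the bound (E1) becomes exponentially small beyond a distance $O(\ell^D)$. Hence

$$\|\tilde a\Psi_N\|^2\le{\rm const}\cdot\ell^{D^2}\|a\|^2 . \tag{E2}$$

### 2. Quantum Markov chains

In (5), count right multiplications on the boundary system as part of site $1$, and left multiplications as part of site $N$.

The expectation of a product operator is a composition of transfer maps. Each gap between a site of $X$ and a site of $Y$ contributes a power of $\mathcal T$, which is exponentially close to $B\mapsto{\rm tr}(B)\varrho$. Making this replacement factorizes $\langle ab\rangle$, $\langle a\rangle$ and $\langle b\rangle$ into the same runs of sites. Expanding general operators in products proves (E1). By stationarity, $\langle a_s\rangle$ is constant except for boundedly many $s$.

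Primitivity implies that the products of $\ell$ Kraus operators span all matrices, for some $\ell$ [15]. So there is an $\ell$-site operator $b$ with

$$\sum_{\boldsymbol j}b_{\boldsymbol i\boldsymbol j}M_{j_\ell}\cdots M_{j_1}=M_{i_\ell}\cdots M_{i_2}\,\partial_\theta M_{i_1}.$$

Then $\partial_\theta\Psi_N=\sum_sb_s\Psi_N+O(1)$, which gives (B).

For (C) we use Lemma 1 and Theorem 2 of Ref. [16]. If a site unitary $u$ preserves all finite marginals of a primitive chain, then

$$\sum_ju_{ij}M_j=e^{i\alpha}v^\dagger M_iv$$

for some unitary $v$ commuting with $\varrho$. The phase $e^{i\alpha}$ is unique, and $v$ is unique up to a phase.

Apply this to $u=g\otimes1$ with $g\in G$. By uniqueness, $e^{i\alpha(g)}$ is a character and $O_g(B)=v_gBv_g^\dagger$ is a representation. Both are continuous, since their graphs are compact. From (5),

$$U_g\Psi_N=e^{iN\alpha(g)}(1\otimes O_g^{-1})\Psi_N .$$

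Let $E={\rm span}\{O_g\}$, $V_gO=OO_g^{-1}$, $\phi=1$ and $\Xi_NO=(1\otimes O)\Psi_N$. Then $\phi$ is cyclic and $U_g\Xi_N=e^{iN\alpha(g)}\Xi_NV_g$.

The state of the boundary system converges to a product of two full-rank states. So $\lim\langle\Xi_NO,\Xi_NO'\rangle$ is a $V$-invariant inner product on $E$. With this inner product, $\Xi_N^\dagger\Xi_N$ commutes with $V$ and tends to $1$. The choices

$$I_N=\Xi_N(\Xi_N^\dagger\Xi_N)^{-1/2},\qquad\phi_N=(\Xi_N^\dagger\Xi_N)^{1/2}\phi$$

satisfy (C). They also satisfy (A), because boundary operators factor out of the limiting moments.

### 3. Lattice states

We use the Lieb–Robinson bound [17] in the following form. For $a$ supported on $X$, the operator $a(t)=e^{itH}ae^{-itH}$ differs from its evolution under the terms within distance $\ell$ of $X$ by at most ${\rm const}\cdot|X|\|a\|e^{v|t|-\ell}$.

*Condition (A).* For a quench, this bound gives both (E1) and convergence of local expectations. For a unique gapped ground state, (E1) is the exponential clustering theorem [18].

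For a Gibbs state take $\Psi_N=\rho_N^{1/2}$, with the ancillas acting by right multiplication. The expectation of "$a$ on the left and $b$ on the right" is $\varphi_{a,b}(1/2)$, where

$$\varphi_{a,b}(z)={\rm tr}(\rho_N^{1-z}a\rho_N^zb).$$

Any finite linear combination $\varphi$ of exponentials $e^{\lambda z}$ with real $\lambda$ satisfies

$$\varphi(\tfrac12)=\int_{\mathbb R}\frac{\varphi(it)+\varphi(1+it)}{2\cosh\pi t}\,dt . \tag{E3}$$

Here $\varphi_{a,b}(it)=\langle a(t)b\rangle$ and $\varphi_{a,b}(1+it)=\langle b\,a(t)\rangle$. By the Lieb–Robinson bound, these converge as $N\to\infty$. So local expectations in the purification converge.

Now let $a,b$ act on $X$ and $a',b'$ on $Y$, at distance $\Delta$. Apply (E3) to $\varphi_{aa',bb'}-\varphi_{a,b}\varphi_{a',b'}$. For $|t|\le\Delta/(6v)$, localize $a(t)$ and $a'(t)$ to within $\Delta/3$ of their supports. The assumed clustering of $\rho_N$ then makes the numerator exponentially small in $\Delta$. For larger $|t|$, the kernel is exponentially small. Expanding in products gives (E1).

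*Condition (B).* In all three cases $\dot\Psi_N=(A-\langle A\rangle)\Psi_N$, with

$$A=\int w(t)\,(\partial_\theta H)(t)\,dt,\qquad\int|w(t)|\,|t|^q\,dt<\infty\ \text{ for all }q\ge0 .$$

For a quench this is Duhamel's formula. For a gapped ground state it is quasi-adiabatic continuation [19]. For a Gibbs state it is the belief propagation identity [20] applied to $e^{-H/2}$, and $A$ is the sum of a left and a right multiplication of this form.

By the Lieb–Robinson bound, the local term of $A$ is a telescoping sum of operators on growing boxes. Their norms decay faster than any power of the box size. They do not depend on $N$ until the box wraps around the torus. Equation (E2) now gives (B).

*Condition (C).* In case 3, the assumptions make $\Psi_N$ an eigenvector of each $U_g$ with $g\in G$. So (C) holds with $E=\mathbb C$.

For a Gibbs state, let $u$ be a one-site unitary. The relative entropy $S(u\rho_Nu^\dagger\|\rho_N)=\langle u^\dagger Hu-H\rangle$ is bounded uniformly in $N$ and $u$. Restrict to that site, and let $u$ exchange the eigenvectors of the largest and smallest eigenvalues of the one-site state. Monotonicity bounds $(\lambda_{\max}-\lambda_{\min})\log(\lambda_{\max}/\lambda_{\min})$. Hence $\lambda_{\min}$ is bounded away from zero.

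Take $g\in G$ and a Hermitian one-site probe operator $a$, and put $b=g^\dagger ag-a$. Invariance of $\omega$ gives $\varphi_{b,b}(1/2)\to0$. If $b\ne0$, however, Jensen's inequality in the energy basis gives

$$\varphi_{b,b}(\tfrac12)\ge\langle b^2\rangle\exp\!\Big(-\frac{\langle b[H,b]\rangle}{2\langle b^2\rangle}\Big),$$

which is bounded away from zero. So $b=0$ for every $a$, and $g$ is a scalar.

### 4. Noise and unitary encodings

Single-probe noise is implemented by an isometry on each site. This preserves (E1), convergence of local expectations, and (B).

For depolarizing noise, choose the following isometry. With probability $p$ it raises an ancilla flag, moves the probe into the ancilla, and replaces it by half of a maximally entangled pair. The other half stays in the ancilla.

Any $g\in G$ must preserve the one-site state conditioned on the flag. It must therefore preserve the entangled pair, so $g$ is a scalar. Thus (A)–(C) hold with $E=\mathbb C$.

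Finally, a unitary encoding at $\theta=0$ does not affect (A) or (C), and it satisfies (B) with $b_l=-ih$. ∎
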